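\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\title[Localization transition in the lower tail]{A localization transition for the top eigenvector of the Anderson model conditioned on a lower tail event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the top eigenvector of a random Schr\"odinger operator whose top eigenvalue is conditioned to stay below a level $\lambda$. The operator is the Anderson model on a torus of dimension $d\ge3$, with a coupling constant $\sigma$ that does not vanish with the volume. The i.i.d.\ potentials have mean zero, variance one, and a $C^2$ uniformly log-concave density with polynomially bounded logarithmic derivative. For every $\sigma>0$ we prove that the eigenvector is delocalized when $\lambda$ is low enough and exponentially localized when $\lambda$ is high enough. As $\sigma\to0$ the change takes place at $\lambda=2d+g_d\sigma^2+o(\sigma^2)$, where $g_d$ is the Green function of $\Z^d$ at the origin. To this order, that is the predicted mobility edge of the unconditioned model. We also find the weak disorder limit of the lower tail rate on the scale $\lambda-2d=O(\sigma^2)$, and it is singular at the same point. Delocalization is proved by integrating by parts along the level sets of the top eigenvalue.
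\end{abstract}

\maketitle

\section{Introduction}

Random Schr\"odinger operators are the basic model for the passage from localized to extended states in a disordered medium. Let $\T=(\Z/L\Z)^d$, $L\ge3$, be the torus with $N=L^d$ sites, origin $o$ and $\ell^\infty$ distance $|x-y|$. The Anderson model on $\T$ is the operator
\begin{equation}
H\varphi(x)=\sum_{z\sim x}\varphi(z)+\sigma\fa_x\varphi(x),
\end{equation}
where $\sigma>0$ and the potentials $\fa_x$ are independent copies of a random variable $\fa$. In matrix form $H=2d+\Delta+\sigma\operatorname{diag}(\fa_x)$, where $\Delta$ is the discrete Laplacian. We write $\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ for the eigenvalues, and $\psi$ for the positive top eigenvector with $\sum_x\psi_x^2=1$.

The top of the spectrum is normally produced by a few exceptional potentials, and $\psi$ is localized near them; see Biskup and K\"onig \cite{BK} for doubly exponential tails. Han \cite{Han} studies deviations of $\lambda_1$ in dimension one with vanishing coupling $\sigma=N^{-\alpha}$, a model that comes from the study of the localization transition. His analysis of the upper tail again rests on outlying potentials. The lower tail is a collective event, since every region of the sample has to cooperate, and for it \cite{Han} gives only crude upper bounds.

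Here we ask what the operator looks like on the lower tail event. We fix $\sigma$ and $\lambda$, let $L\to\infty$, and study the law
\begin{equation}
\PP_\lambda=\PP(\,\cdot\mid\lambda_1\le\lambda).
\end{equation}
We show that for $d\ge3$ this family of laws has a localization--delocalization transition, and we locate it at weak disorder. The location involves
\[
g=g_d=(-\Delta_{\Z^d})^{-1}(0,0)=\int_{[-\pi,\pi]^d}\frac{1}{\mathsf e(k)}\frac{dk}{(2\pi)^d},\qquad \mathsf e(k)=2\sum_{j=1}^d(1-\cos k_j).
\]

The energy $2d+g\sigma^2$ is familiar from the unconditioned model. For $d=3$ and bounded potentials with an even bounded density, Elgart \cite{El}, following a program of Spencer, proves localization above $2d+g\sigma^2+\sigma^{4-\epsilon}$ in our normalization. Extended states are expected just below this energy. A recent preprint \cite{OAI} obtains absolutely continuous spectrum for weak uniform disorder on an interval that does not depend on $\sigma$, but we know of no proof that the mobility edge is where it is predicted to be. For the conditioned model we prove both sides of the corresponding statement.

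Two other lines of work are close to ours. For certain sub-Gaussian Wigner matrices, conditioning on the \emph{upper} tail of the top eigenvalue localizes its eigenvector \cite{CDG,VLSV}. That is a mean field effect, in the opposite direction. On the lattice, the nearest relative of $\PP_\lambda$ is the supersymmetric hyperbolic sigma model, which has a delocalized phase for $d\ge3$ by Disertori, Spencer and Zirnbauer \cite{DSZ} and a localized phase by Disertori and Spencer \cite{DS}. Sabot, Tarr\`es and Zeng \cite{STZ} represent it as a positive random Schr\"odinger operator; see also \cite{DRRZ}. The law of its potential contains a factor $\det^{-1/2}$ that makes it exactly integrable in several respects. Our law has no such factor, and the single-site distribution ranges over an infinite dimensional class. We take from \cite{DSZ} the idea of bounding moments of the ground state by an effective resistance through an exact identity. The identity used here does not need supersymmetry. In dimension one, the law of the extreme eigenvalue has been studied through the Riccati map \cite{CRR}.

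\subsection{Statement of main results}

Throughout the paper $\fa$ has a density $e^{-U}$ with $U\in C^2(\R)$, and for some $c_0,C_0>0$,
\begin{equation}\label{assume}
\E\fa=0,\qquad \E\fa^2=1,\qquad U''\ge c_0,\qquad |U'(a)|\le C_0(1+|a|)^{C_0}.
\end{equation}
This covers the Gaussian law, and laws with Weibull type tails of any exponent $\beta\ge2$. We measure delocalization by the bound
\begin{equation}\label{deloc}
\sup_L\,\max_{x,y\in\T}\ \E_\lambda\big[(\psi_x/\psi_y)^q\big]<\infty .
\end{equation}
For $q\ge2$ it implies, by Jensen's inequality, that $\sqrt N\psi_x$ and its inverse have bounded $q$-th moments. We measure localization by the bound
\begin{equation}\label{loc}
\sup_L\ \E_\lambda\sum_{x,y\in\T}e^{c|x-y|}\psi_x^2\psi_y^2<\infty\qquad\text{for some }c>0,
\end{equation}
which says that $\psi$ decays exponentially around one random center.

\begin{theorem}\label{main}
Let $d\ge3$ and assume \eqref{assume}. Given $\epsilon>0$ and $q\ge1$, there is $\sigma_0>0$, depending only on $\epsilon,q,d$ and the law of $\fa$, such that the following hold.
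\begin{enumerate}
\item (Delocalized regime) If $\sigma<\sigma_0$ and $\lambda\le2d+(g_d-\epsilon)\sigma^2$, then \eqref{deloc} holds.
\item (Localized regime) If $\sigma<\sigma_0$ and $\lambda\ge2d+(g_d+\epsilon)\sigma^2$, then \eqref{loc} holds.
\item (Arbitrary disorder) For every $\sigma>0$, the bound \eqref{deloc} holds when
\[
\lambda<2d-(q+2)\,b_d\,\sigma^2/c_0,
\]
where $b_d$ depends only on $d$, and \eqref{loc} holds for all sufficiently large $\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constants in \eqref{deloc} and \eqref{loc} may depend on $\sigma$ and $\lambda$. At fixed $\sigma$ a window between the two regimes is left undecided, so we do not prove that there is a single critical level. We make no claim about the mobility edge of the unconditioned operator. The restriction on the dimension is necessary: for $d\le2$ and $q\ge4$, the bound \eqref{deloc} fails for all $\sigma$ and $\lambda$ (Remark \ref{lowd}).
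\end{remark}

Delocalization extends from the top eigenvector to those below it. Let $0=\mu_1<\mu_2\le\dots\le\mu_N$ be the eigenvalues of $-\Delta$ on $\T$, so that $\mu_k\asymp(k/N)^{2/d}$ for $k\ge2$. Let $\psi^{(k)}$ be a unit eigenvector of $H$ for $\lambda_k$.

\begin{theorem}\label{edge}
Suppose that \eqref{deloc} holds with exponent $q$, as in Theorem \ref{main}. There is $C$ depending only on $d$ such that, with $\PP_\lambda$-probability $1-O(1/N)$, for all $1\le k\le N$,
\[
N^{-6/q}\mu_k\le\lambda_1-\lambda_k\le N^{6/q}\mu_k,\qquad \|\psi^{(k)}\|_\infty^2\le CN^{C/q}\,\frac kN .
\]
\end{theorem}

For large $q$, then, the eigenvalues at the edge are spaced like those of the free Laplacian, up to a small power of $N$. Our last result gives the probability of the event on which we condition.

\begin{theorem}\label{tail}
Let $d\ge3$ and assume \eqref{assume}. For every $\kappa\in\R$ we have the \textbf{lower tail} asymptotics
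\[
\lim_{\sigma\to0}\ \limsup_{L\to\infty}\left|\frac{\log\PP(\lambda_1\le2d+\kappa\sigma^2)}{\sigma^2N}+\frac12(g_d-\kappa)_+^2\right|=0 .
\]
\end{theorem}

\begin{remark}
The relative entropy of $\PP_\lambda$ with respect to $\PP$ equals $-\log\PP(\lambda_1\le\lambda)$. At $\lambda=2d+(g_d-\epsilon)\sigma^2$ it is only about $\epsilon^2\sigma^2/2$ per site. A very slight change in the law of the potential is therefore enough to delocalize the edge.
\end{remark}

\subsection{Plan of the paper}
Section \ref{secdeloc} proves the delocalization statements of Theorem \ref{main}, and then Theorem \ref{edge}. Section \ref{secloc} proves the localization statements. Section \ref{sectail} proves Theorem \ref{tail}.

\section{Proof of Theorem \ref{main}: delocalization}\label{secdeloc}

We need two functions attached to the law of $\fa$, its Stein kernel and its reversed hazard rate:
\[
\tau(a)=e^{U(a)}\int_a^\infty se^{-U(s)}ds=-e^{U(a)}\int_{-\infty}^ase^{-U(s)}ds,\qquad r(a)=\frac{e^{-U(a)}}{\PP(\fa\le a)} .
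\]
Both are positive and $C^1$. Since $(\tau e^{-U})'=-ae^{-U}$, we have $\E[\fa f(\fa)]=\E[\tau(\fa)f'(\fa)]$, and in particular $\E\tau(\fa)=1$. Since $U'(a)-c_0a$ is nondecreasing,
\[
\tau(a)e^{-U(a)}=\operatorname{Cov}(\fa,1_{\fa>a})\le c_0^{-1}\operatorname{Cov}(U'(\fa),1_{\fa>a})=c_0^{-1}e^{-U(a)},
\]
so $\tau\le1/c_0$. The formula $1/r(a)=\int_0^\infty e^{U(a)-U(a-s)}ds$ shows that $r$ is decreasing. Restricting these integrals to intervals of unit length and using the bound on $U'$, we see that $r$ and $1/\tau$ grow at most polynomially. We write $\tau_x=\tau(\fa_x)$ and $\partial_x=\partial/\partial\fa_x$.

The eigenvalue equation reads
\begin{equation}\label{eig}
\sum_{z\sim x}\frac{\psi_z}{\psi_x}=\lambda_1-\sigma\fa_x .
\end{equation}
The eigenvalue $\lambda_1$ is simple, so $\lambda_1$ and $\psi$ are smooth functions of the potentials, and $\partial_x\lambda_1=\sigma\psi_x^2>0$. In particular the law of $\lambda_1$ has no atoms.

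\begin{lemma}\label{moments}
For every $k>0$ there is $C$, independent of $L$, such that
\[
\E_\lambda\exp\Big(k\sum_{x\in S}|\fa_x|\Big)\le C^{|S|}\qquad\text{for all }S\subset\T .
\]
For $\lambda\ge2d$ the constant is also independent of $\lambda$ and $\sigma$. Moreover, for fixed $j,\sigma,\lambda$, each moment of $\psi_x/\psi_y$ under $\PP_\lambda$ is bounded uniformly in $L$ and in $|x-y|\le j$.
\end{lemma}

\begin{proof}
We have $\PP(\lambda_1\le\lambda)\ge p_0^N$ with $p_0=\PP(\sigma\fa\le\lambda-2d)>0$. By translation invariance and Jensen's inequality,
\[
\exp(N\E_\lambda|\fa_o|)\le\E_\lambda e^{\sum_x|\fa_x|}\le(\E e^{|\fa|}/p_0)^N,
\]
which bounds $\E_\lambda|\fa_o|$. A probability measure with density $e^{-W}$ on a convex set, where $\operatorname{Hess}W\ge c_0$, satisfies $\E e^{X-\E X}\le\exp(\|X\|_{\rm Lip}^2/2c_0)$; see \cite{BL}. This applies to $\PP_\lambda$, because $\lambda_1$ is a convex function of the potentials. Take $X=k\sum_{x\in S}|\fa_x|$, whose Lipschitz constant is $k|S|^{1/2}$. The last assertion follows by using \eqref{eig} along a path from $y$ to $x$.
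\end{proof}

Next we compute how $\psi$ responds to a change of one potential. Put $\rho_x=\psi_o/\psi_x$. Give the edge $\{y,z\}$ the conductance $\psi_y\psi_z$, and let
\begin{equation}\label{gst}
\mathcal Lf(y)=\sum_{z\sim y}\psi_y\psi_z(f(y)-f(z))=\psi_y\,\big[(\lambda_1-H)(\psi f)\big](y).
\end{equation}
Let $\phi^x$ solve $\mathcal L\phi^x=1_x-1_o$ with $\sum_y\psi_y^2\phi^x(y)=0$. Then $R_x=\phi^x(x)-\phi^x(o)$ is the effective resistance between $x$ and $o$. The function $\phi^x$ is largest at $x$ and smallest at $o$, so
\begin{equation}\label{maxp}
\phi^x(o)\le0\le\phi^x(x),\qquad|\phi^x|\le R_x .
\end{equation}

\begin{lemma}\label{deriv}
For all $x,z\in\T$ we have $\partial_z\log\rho_x=-\sigma\psi_z^2\phi^x(z)$.
\end{lemma}

\begin{proof}
Differentiate $(\lambda_1-H)\psi=0$ and use \eqref{gst}. The function $f=\partial_z\log\psi$ satisfies $\mathcal Lf=\sigma\psi_z^2(1_z-\psi^2)$. Hence $f(x)-f(o)=\langle\phi^x,\mathcal Lf\rangle=\sigma\psi_z^2\phi^x(z)$.
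\end{proof}

Let $\Gamma_L(x)=N^{-1}\sum_{k\ne0}e^{ik\cdot x}/\mathsf e(k)$ be the Green function of the torus, the sum running over the dual torus. The unit current between $x$ and $o$ for unit conductances is $\theta_x=\nabla\Gamma_L(\cdot-x)-\nabla\Gamma_L$. Thomson's principle \cite[Ch.~2]{LP} says that $R_x$ is the least energy of a unit flow. Therefore
\begin{equation}\label{thomson}
\psi_o^2R_x\le\sum_{\{y,z\}}\theta_x(y,z)^2\rho_y\rho_z,
\end{equation}
where the sum is over edges. For $d\ge3$ the Riemann sums $\Gamma_L$ converge pointwise to the Green function $\Gamma$ of $\Z^d$, and $\|\nabla\Gamma_L\|_2^2=\Gamma_L(0)\to g=\|\nabla\Gamma\|_2^2$. So $\nabla\Gamma_L\to\nabla\Gamma$ in $\ell^2$, and
\[
b_d:=\sup_{L,x}\|\theta_x\|_2^2<\infty .
\]
Writing $B_j(x)=\{y:|y-x|\le j\}$, we also get
\begin{equation}\label{flow}
\limsup_{L,|x|\to\infty}\sum_{e\subset B_j(x)}\theta_x(e)^2\le g,\qquad
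\lim_{j\to\infty}\limsup_{L,|x|\to\infty}\sum_{e\not\subset B_j(x)\cup B_j(o)}\theta_x(e)^2=0 .
\end{equation}

An integration by parts under $\PP_\lambda$ produces a boundary term on $\{\lambda_1=\lambda\}$. The next lemma cancels this term by moving two potentials at once.

\begin{lemma}\label{ibp}
Let $F,F'$ be $C^1$ functions of the potentials such that $F,F',\partial_xF,\partial_yF'$ are polynomially bounded. If $\tau_x\psi_x^2F=\tau_y\psi_y^2F'$, then
\[
\E_\lambda[\tau_x\partial_xF-\fa_xF]=\E_\lambda[\tau_y\partial_yF'-\fa_yF'] .
\]
\end{lemma}

\begin{proof}
For a smooth bounded function $\chi$ with bounded derivative, integration by parts under $\PP$ gives
\[
\E[\chi(\lambda_1)(\tau_x\partial_xF-\fa_xF)]=-\sigma\E[\chi'(\lambda_1)\tau_x\psi_x^2F].
\]
The right side is unchanged when $(x,F)$ is replaced by $(y,F')$. So the two left sides agree, and we let $\chi$ tend boundedly to $1_{(-\infty,\lambda]}$.
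\end{proof}

For fixed $L$, the ratios $\psi_x/\psi_y$ and their first derivatives are polynomially bounded, by \eqref{eig}, \eqref{maxp}, \eqref{thomson} and Lemma \ref{deriv}. This justifies each use of Lemma \ref{ibp} below.

Fix $q\ge1$ and put $p=q+2$. The function $\gamma(s)=e^s-1+(e^{-ps}-1)/p$ satisfies
\begin{equation}\label{gamma}
\gamma(s)\ge\tfrac12s^2,\qquad\gamma(s)=\tfrac{p+1}2s^2+O(|s|^3)\quad\text{as }s\to0 .
\end{equation}
Define
\begin{gather*}
h(x)=\E_\lambda[\tau_o\rho_x^p],\qquad M=\max_xh(x),\qquad\cR(x)=\E_\lambda[\tau_o\tau_x\rho_x^q\psi_o^2R_x],\\
\cD(x)=\E_\lambda\Big[\tau_o\rho_x^p\Big(\lambda-\lambda_1+\sum_{z\sim x}\gamma\big(\log(\psi_z/\psi_x)\big)\Big)\Big]\ge0 .
\end{gather*}
H\"older's inequality gives
\begin{equation}\label{holder}
\E_\lambda[\tau_o\rho_x^q\rho_y\rho_z]\le M^{q/p}h(y)^{1/p}h(z)^{1/p}\le M .
\end{equation}
Together with \eqref{thomson} this yields, for all $x,z$,
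\begin{equation}\label{Rbound}
\E_\lambda[\tau_o\rho_x^q\psi_o^2R_z]\le b_dM,\qquad\cR(x)\le b_dM/c_0 .
\end{equation}
By H\"older's inequality, Lemma \ref{moments} and the polynomial bound on $1/\tau$, there is a constant $C_*$, depending on $\sigma$ and $\lambda$ but not on $L$, with
\begin{equation}\label{lower}
\E_\lambda[(1+|\fa_o|)\rho_x^q]\le C_*M^{q/p}.
\end{equation}
Thus \eqref{deloc} follows once $M$ is bounded in $L$. The point of the next inequality is that its right side is at most linear in $M$.

\begin{lemma}\label{masterlem}
For every $x\in\T$,
\begin{equation}\label{master}
\cD(x)+(2d-\lambda)h(x)-\frac1p\Delta h(x)\le p\sigma^2\cR(x)+\frac{\sigma C_*}{c_0}M^{q/p}.
\end{equation}
\end{lemma}

\begin{proof}
For $x\ne o$, apply Lemma \ref{ibp} with $F=\tau_o\rho_x^p$ at $x$ and $F'=\tau_x\rho_x^q$ at $o$. Its hypothesis holds because $\psi_x^2\rho_x^p=\psi_o^2\rho_x^q$. By Lemma \ref{deriv},
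\begin{equation}\label{identity}
\E_\lambda[-\sigma\fa_x\tau_o\rho_x^p]+\E_\lambda[\sigma\fa_o\tau_x\rho_x^q]
=\sigma^2\E_\lambda\big[\tau_o\tau_x\rho_x^q\psi_o^2\big(p\phi^x(x)-q\phi^x(o)\big)\big].
\end{equation}
For $x=o$ both sides vanish. By \eqref{maxp}, the right side lies between $q\sigma^2\cR(x)$ and $p\sigma^2\cR(x)$. The second term on the left is controlled by \eqref{lower}. For the first, \eqref{eig} and the definition of $\gamma$ give
\[
-\sigma\fa_x\rho_x^p=\Big(2d-\lambda_1+\sum_{z\sim x}\gamma\big(\log(\psi_z/\psi_x)\big)\Big)\rho_x^p-\frac1p\sum_{z\sim x}(\rho_z^p-\rho_x^p).
\]
After multiplication by $\tau_o$, the expectation of this expression is the left side of \eqref{master}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, delocalization in case (3)]
At a maximum point of $h$ we have $\Delta h\le0$. So \eqref{master} and \eqref{Rbound} give
\[
(2d-\lambda-pb_d\sigma^2/c_0)\,M\le c_0^{-1}\sigma C_*M^{q/p}.
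\]
The bracket is positive by assumption and $q<p$, so $M$ is bounded in $L$.
\end{proof}

To reach the sharp threshold we must keep the term $\cD$. We will see that near a maximum of $h$ it is, on average, at least about $(p+1)g\sigma^2M$, while the resistance term is at most about $pg\sigma^2M$. Their difference accounts for the shift $g\sigma^2$.

\begin{proof}[Proof of Theorem \ref{main}, case (1)]
Suppose the claim is false. Then there are $\sigma_n\to0$ and levels $\lambda=2d+\kappa_n\sigma_n^2$, with $\kappa_n\le g-\epsilon$, for each of which $\sup_LM=\infty$. By the preceding proof $\kappa_n\ge-pb_d/c_0$, so we may assume $\kappa_n\to\kappa\le g-\epsilon$. For each $n$, Lemma \ref{moments} bounds $h$ on $B_n(o)$ uniformly in $L$. Since $M$ is finite for each $L$, we can choose $L_n\ge n$ for which $M$ is so large that
\begin{equation}\label{choice}
C_*M^{q/p}\le\sigma_n^2M,\qquad h\le M/n\ \text{ on }B_n(o).
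\end{equation}
Let $x_*$ be a maximum point of $h$. By \eqref{choice}, $|x_*|\to\infty$. We now drop the index $n$. All limits are as $n\to\infty$, along subsequences when needed, and constants $C$ do not depend on $n$.

\smallskip
\emph{Step 1: a local limit around $x_*$.} For $y\in\Z^d$ set
\[
u(y)=\frac{M-h(x_*+y)}{p\sigma^2M},\qquad D(y)=\frac{\cD(x_*+y)}{\sigma^2M}.
\]
Then $u\ge0$, $u(0)=0$, and by \eqref{master}, \eqref{choice} and \eqref{Rbound},
\begin{equation}\label{scaled}
D(y)+\Delta u(y)\le\kappa\frac{h(x_*+y)}M+p\frac{\cR(x_*+y)}M+o(1)\le C .
\end{equation}
In particular $D(y)+\sum_{z\sim y}u(z)\le2d\,u(y)+C$. By induction along paths from $0$, the sequences $u(y)$ and $D(y)$ are bounded for each $y$. We may assume that they converge to limits $u_\infty(y)\ge0$ and $D_\infty(y)$. Note also that $h(x_*+y)/M\to1$.

Introduce the probability measure $\widetilde\PP=M^{-1}\tau_o\rho_{x_*}^p\PP_\lambda$ and the field $t_y=\sigma^{-1}\log(\psi_{x_*+y}/\psi_{x_*})$. Then $\rho_{x_*+y}=\rho_{x_*}e^{-\sigma t_y}$, and
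\[
D(y)=\sigma^{-2}\,\widetilde\E\Big[e^{-p\sigma t_y}\Big(\lambda-\lambda_1+\sum_{z\sim y}\gamma\big(\sigma(t_z-t_y)\big)\Big)\Big].
\]
By \eqref{gamma}, if $t_y$ is tight under $\widetilde\PP$, then so is $t_z$ for $z\sim y$. Since $t_0=0$, we may assume that $t$ converges in finite dimensional law to a field $t^\infty$ on $\Z^d$. Fatou's lemma gives
\begin{equation}\label{fatou}
D_\infty(y)\ge\frac{p+1}2\sum_{z\sim y}\E(t^\infty_z-t^\infty_y)^2 .
\end{equation}
The bound on $D(0)$ also gives $\widetilde\E(\lambda-\lambda_1)\le C\sigma^2$, so $(\lambda_1-2d)/\sigma\to0$ in probability. By \eqref{eig},
\[
\fa_{x_*+y}=\frac{\lambda_1-2d}\sigma-\sum_{z\sim y}\frac{e^{\sigma(t_z-t_y)}-1}\sigma .
\]
Hence $(\fa_{x_*+y})_y$ converges in law under $\widetilde\PP$ to $\zeta:=-\Delta t^\infty$.

\smallskip
\emph{Step 2: the $\zeta_y$ are independent copies of $\fa$.} Fix $j$, put $x=x_*$, and let $f$ be a fixed compactly supported $C^1$ function of $(\fa_{x+y})_{|y|\le j}$. Let $z=x+y$ with $|y|\le j$. For large $n$ we have $o\notin B_j(x)$. Apply Lemma \ref{ibp} with $F=\tau_o\rho_x^pf$ at $z$ and $F'=\tau_z\rho_x^p\rho_z^{-2}f$ at $o$. By Lemma \ref{deriv},
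\begin{multline*}
\E_\lambda[\tau_o\rho_x^p(\tau_z\partial_zf-\fa_zf)]\\
=\E_\lambda\Big[\tau_zf\,\frac{\psi_z^2}{\psi_x^2}\,\rho_x^q\Big(-\fa_o+\sigma\tau_o\psi_o^2\big(p\phi^x(z)-p\phi^x(o)+2\phi^z(o)\big)\Big)\Big].
\end{multline*}
When $f\ne0$ and $\lambda_1\le\lambda$, equation \eqref{eig} bounds $\psi_z/\psi_x$ by a constant. By \eqref{maxp}, \eqref{Rbound}, \eqref{lower} and \eqref{choice}, the right side is then $O(\sigma M)$. Divide by $M$ and pass to the limit:
\[
\E[\tau(\zeta_y)\partial_yf(\zeta)-\zeta_yf(\zeta)]=0 .
\]
Take $f=f_0e^W/\tau(\zeta_y)$, where $W=\sum_{|y'|\le j}U(\zeta_{y'})$ and $f_0\in C_c^\infty$. The equation becomes $\E[e^W\partial_yf_0(\zeta)]=0$. So $e^W$ times the law of $(\zeta_y)_{|y|\le j}$ has zero gradient as a distribution, and is a multiple of Lebesgue measure. This proves the claim.

\smallskip
\emph{Step 3: the resistance term.} Fix $y$ and put $x=x_*+y$. We claim that $\limsup\cR(x)/M\le g$. For each fixed $z$, the variable $e^{-p\sigma t_z}$ tends to $1$ in probability under $\widetilde\PP$, and its mean $h(x_*+z)/M$ tends to $1$. It is therefore uniformly integrable. For a fixed edge $\{z,z'\}$ of $\Z^d$, Step 2 now gives
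\[
M^{-1}\E_\lambda[\tau_o\tau_x\rho_x^q\rho_{x_*+z}\rho_{x_*+z'}]=\widetilde\E\big[\tau_xe^{-\sigma(qt_y+t_z+t_{z'})}\big]\longrightarrow\E\tau(\fa)=1 .
\]
Insert \eqref{thomson} in $\cR(x)/M$ and split the edges into three groups. Those in $B_j(x)$ contribute at most $g+o(1)$, by the last display and \eqref{flow}. Those in $B_j(o)$ contribute $o(1)$, by \eqref{holder} and \eqref{choice}. The remaining edges contribute at most $c_0^{-1}\sum\theta_x(e)^2$ by \eqref{holder}, and this is negligible as $j\to\infty$ by \eqref{flow}. The claim follows, and \eqref{scaled} becomes
\begin{equation}\label{limit}
D_\infty+\Delta u_\infty\le\kappa+pg\qquad\text{on }\Z^d .
\end{equation}

\smallskip
\emph{Step 4: the contradiction.} Let $Q\subset\Z^d$ be a cube, and let $Q^\circ$ be the set of its sites whose neighbors all lie in $Q$. Let $\Gamma_Q$ be the inverse of $-\Delta$ on $Q^\circ$ with zero boundary values, and put $\chi=\Gamma_Q\zeta$. Summation by parts gives
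\[
\sum_{e\subset Q}\nabla t^\infty(e)\nabla\chi(e)=\langle\zeta,\Gamma_Q\zeta\rangle=\sum_{e\subset Q}\nabla\chi(e)^2 .
\]
By Cauchy--Schwarz, $\sum_{e\subset Q}\nabla t^\infty(e)^2\ge\langle\zeta,\Gamma_Q\zeta\rangle$. With \eqref{fatou} and Step 2, we obtain
\[
\sum_{y\in Q}D_\infty(y)\ge(p+1)\operatorname{Tr}\Gamma_Q .
\]
As the side of $Q$ grows, $|Q|^{-1}\operatorname{Tr}\Gamma_Q\to g$. Fix $Q$ so large that the right side exceeds $((p+1)g-\epsilon/2)|Q|$, and let $\bar u(y)=|Q|^{-1}\sum_{z\in y+Q}u_\infty(z)$. Averaging \eqref{limit} over translates of $Q$ gives
\[
\Delta\bar u\le\kappa-g+\epsilon/2\le-\epsilon/2\qquad\text{on }\Z^d .
\]
For the simple random walk $X$ started at $0$, it follows that $\E\bar u(X_k)\le\bar u(0)-k\epsilon/(4d)$ for all $k$. This contradicts $\bar u\ge0$.
\end{proof}

\begin{remark}\label{lowd}
Lemma \ref{moments} and identity \eqref{identity} hold in every dimension. Suppose that \eqref{deloc} holds with exponent $4$, and use \eqref{identity} with $q=1$, $p=3$. Its left side is bounded uniformly in $L$ and $x$, hence so is $\cR(x)$. Dirichlet's principle, tested on the voltage for unit conductances, gives $\E_\lambda[(\psi_o^2R_x)^{-1}]\le C\|\theta_x\|_2^{-2}$ for $x\neq o$. Since $\E_\lambda\log\rho_x=0$ and $\E_\lambda\log\tau_o$ is bounded, Jensen's inequality yields $\cR(x)\ge c\|\theta_x\|_2^2$. The effective resistances of the tori are therefore bounded, which forces $d\ge3$.
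\end{remark}

Finally we deduce Theorem \ref{edge}.

\begin{proof}[Proof of Theorem \ref{edge}]
Let $\Theta=\max\psi/\min\psi$. By \eqref{deloc} and a union bound over pairs of sites, $\Theta\le N^{3/q}$ with probability $1-O(1/N)$. By \eqref{gst}, the operator $\lambda_1-H$ is unitarily equivalent to the weighted Laplacian with conductances $N\psi_y\psi_z$ and site weights $N\psi_y^2$. All these numbers lie in $[\Theta^{-2},\Theta^2]$, and the ratio of any two of them is at most $\Theta^2$. The min--max principle gives $\Theta^{-2}\mu_k\le\lambda_1-\lambda_k\le\Theta^2\mu_k$.

The Nash inequality of the torus,
\[
\|f\|_2^{2+4/d}\le C\big(\|\nabla f\|_2^2+L^{-2}\|f\|_2^2\big)\|f\|_1^{4/d},
\]
holds for the weighted graph with constant $C\Theta^C$. By \cite[Theorem 2.1]{CKS}, a Nash inequality of this form with constant $C'$ bounds the heat kernel at time $s$ by $(dC'/2s)^{d/2}e^{s/L^2}$. Hence, for $0<s\le L^2$,
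\[
e^{-s(\lambda_1-\lambda_k)}\psi^{(k)}(x)^2\le e^{s(H-\lambda_1)}(x,x)\le C\Theta^Cs^{-d/2}.
\]
Take $s=\Theta^{-2}(N/k)^{2/d}$, for which $s(\lambda_1-\lambda_k)\le C$.
\end{proof}

\section{Proof of Theorem \ref{main}: localization}\label{secloc}

We adapt the fractional moment method of \cite{AM,ASFH}. The potentials are not independent under $\PP_\lambda$. In place of independence we use the conditional law of a single potential, as in \cite{STZ}, and Harris' inequality: increasing functions of independent variables are positively correlated.

For $\Omega\subset\T$ let $G^\Omega$ be the inverse of the restriction of $\lambda-H$ to $\Omega$, extended by zero. Inside an expectation $\E_s$ the level $\lambda$ is understood to be $s$. Under $\PP_\lambda$, the matrix $\lambda-H$ is almost surely positive definite, and its off-diagonal entries are nonpositive. So the entries of $G^\Omega$ are nonnegative and increase with $\Omega$. Put $\omega_x=r(\fa_x)/\sigma$ and $P(\lambda)=\PP(\lambda_1\le\lambda)$.

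\begin{lemma}\label{onesite}
The following hold.
\begin{enumerate}
\item For $x\in\Omega$, we have $\E_\lambda\big[(G^\Omega(x,x)/\omega_x)^{1/2}\mid(\fa_y)_{y\ne x}\big]\le\sqrt\pi$.
\item For $s\le\lambda$, we have $P(s)\le e^{-cN(\lambda-s)}P(\lambda)$, where $c=r(\lambda/\sigma)/\sigma$.
\item For $y\ne o$, $\alpha>0$ and an interval $I$,
\[
\E\big[\psi_o^2(\psi_y/\psi_o)^\alpha;\lambda_1\in I\big]\le\int_IP(s)\,\E_s\Big[\omega_o\Big(\sum_{z\sim o}G^{\T\setminus\{o\}}(z,y)\Big)^\alpha\Big]ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(\fa_y)_{y\ne x}$ such that $\lambda-H$ is positive definite on $\T\setminus\{x\}$, and set
\[
\fs=\sigma^{-1}\Big(\lambda-\sum_{z,z'\sim x}G^{\T\setminus\{x\}}(z,z')\Big)\le\lambda/\sigma .
\]
By the Schur complement formula, $\lambda_1<\lambda$ exactly when $\fa_x<\fs$, and then $1/G^\T(x,x)=\sigma(\fs-\fa_x)$. Under $\PP_\lambda$, the conditional law of $\fa_x$ is that of $\fa$ given $\fa<\fs$. So $X=\int_{\fa_x}^{\fs}r(a)\,da$ is a standard exponential variable. As $r$ is decreasing, $X\le\omega_x/G^\T(x,x)$. Since $\E X^{-1/2}=\sqrt\pi$, this proves (1).

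Now take $x=o$ and change variables from $\fa_o$ to $s=\lambda_1$, keeping the other potentials fixed. We have $ds=\sigma\psi_o^2\,d\fa_o$, and the inverse map is $\fa_o=\fs$, computed at level $s$. Since $e^{-U(a)}=r(a)\PP(\fa\le a)$, every function $F\ge0$ of the potentials satisfies
\[
\E[\psi_o^2F;\lambda_1\in I]=\sigma^{-1}\int_IP(s)\,\E_s\big[r(\fs)\,F|_{\fa_o=\fs}\big]ds .
\]
For $F=1$ the left side is $\PP(\lambda_1\in I)/N$, by translation invariance. Hence $P$ is absolutely continuous and $P'(s)\ge N\sigma^{-1}r(s/\sigma)P(s)$ almost everywhere, which gives (2). When $\fa_o=\fs$, the eigenvalue equation off $o$ gives $\psi_y/\psi_o=\sum_{z\sim o}G^{\T\setminus\{o\}}(z,y)$. Since $r(\fs)\le r(\fa_o)$ under $\PP_s$, we get (3).
\end{proof}

Fix a level $\lambda_0$, an integer $\ell\ge0$ and $\eta>0$, and assume $L\ge2\ell+5$. Call a site $x$ \emph{good} if there is a function $v:B_{\ell+1}(x)\to[1/2,2]$ with
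\[
(\lambda_0-H)v\ge\eta v\qquad\text{on }B_\ell(x).
\]
This is a decreasing event that depends only on the potentials in $B_\ell(x)$. Put $\epsilon_0=4(1+\frac{\eta}{8d})^{-\ell-1}$. If $x$ is good, $s\ge\lambda_0$, $f\ge0$, and $(s-H)f\le0$ on $B_\ell(x)$, then
\begin{equation}\label{decay}
f(x)\le\epsilon_0\max_{B_{\ell+1}(x)}f .
\end{equation}
Indeed, for $y\in B_\ell(x)$,
\[
\Big(\eta v_y+\sum_{z\sim y}v_z\Big)\frac{f_y}{v_y}\le(s-\sigma\fa_y)f_y\le\sum_{z\sim y}f_z .
\]
So $f_y/v_y\le(1+\frac\eta{8d})^{-1}\max_{z\sim y}f_z/v_z$, and we iterate this $\ell+1$ times. Let $\xi_x=\epsilon_0$ if $x$ is good, and $\xi_x=1$ otherwise.

\begin{lemma}\label{criterion}
There is $C_1$, depending only on $d$ and the law of $\fa$, with the following property. If $\lambda_0\ge2d$, $\epsilon_0<1$ and
\begin{equation}\label{crit}
C_1\sigma^{-1/6}(2\ell+5)^{2d}(\E\xi_o)^{4^{-d}/6}\le\tfrac12,
\end{equation}
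then \eqref{loc} holds for every $\lambda>\lambda_0$.
\end{lemma}

\begin{proof}
Work at a level $s\ge\lambda_0$. Let $x,y\in\Omega$ with $|x-y|\ge\ell+2$, and put $B=B_{\ell+1}(x)$ and $\Omega'=\Omega\setminus B$. The function $f=G^\Omega(\cdot,y)$ satisfies $(s-H)f\le0$ away from $y$. So $G^\Omega(x,y)\le\xi_x\max_{z\in B}G^\Omega(z,y)$, by \eqref{decay} if $x$ is good and trivially otherwise. For $z\in B\cap\Omega$, the resolvent identity gives
\[
G^\Omega(z,y)=\sum_{z'\in B\cap\Omega}\ \sum_{x'\in\Omega',\,x'\sim z'}G^\Omega(z,z')G^{\Omega'}(x',y).
\]
Each $x'$ has at most one neighbor in $B$. By positive definiteness, $G^\Omega(z,z')$ is at most the larger of $G^\Omega(z,z)$ and $G^\Omega(z',z')$. Iterating $n=\lfloor|x-y|/(\ell+2)\rfloor$ times, we obtain
\begin{equation}\label{expansion}
G^\Omega(x,y)\le\sum\ \prod_{k=0}^{n-1}\xi_{x_k}\prod_{k=0}^nG^{\Omega_k}(z_k,z_k).
\end{equation}
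Here $x_0=x$, $\Omega_0=\Omega$ and $\Omega_{k+1}=\Omega_k\setminus B_{\ell+1}(x_k)$. The sum runs over $x_{k+1}\in\Omega_{k+1}$ with $|x_{k+1}-x_k|=\ell+2$ and over $z_k\in\Omega_k\setminus\Omega_{k+1}$, for $k<n$, and over $z_n\in\{x_n,y\}$. It has at most $2(2\ell+5)^{2dn}$ terms.

Fix one term. The points $x_k$ are at mutual distance at least $\ell+2$, so each box $B_\ell(x_k)$ meets at most $4^d$ of these boxes, itself included. We can thus select at least $4^{-d}n$ disjoint boxes among those with $k<n$. The variables $\xi_x\le1$ are increasing, and the event $\{\lambda_1\le s\}$ is decreasing. By Harris' inequality and independence,
\[
\E_s\prod_{k<n}\xi_{x_k}^{1/2}\le\E\prod_{k<n}\xi_{x_k}^{1/2}\le(\E\xi_o)^{4^{-d}n/2}.
\]
For $j>k$, the matrix $G^{\Omega_j}$ and the variable $\omega_{z_j}$ do not depend on $\fa_{z_k}$. Applying Lemma \ref{onesite}(1) at $z_0,z_1,\dots,z_n$ in turn gives
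\[
\E_s\prod_{k\le n}\big(G^{\Omega_k}(z_k,z_k)/\omega_{z_k}\big)^{1/2}\le\pi^{(n+1)/2}.
\]
Lemma \ref{moments} and the polynomial bound on $r$ give $\E_s\prod_{k\le n}\omega_{z_k}^{1/2}\le(C\sigma^{-1/2})^{n+1}$, where $C$ does not depend on $s$ or $\sigma$. Raise \eqref{expansion} to the power $1/6$, use subadditivity, and combine the three bounds by H\"older's inequality. For a suitable $C_1$, condition \eqref{crit} yields
\begin{equation}\label{fm}
\E_s\big[G^\Omega(x,y)^{1/6}\big]\le2C_1\sigma^{-1/6}2^{-n}\le Ce^{-c|x-y|},
\end{equation}
uniformly in $L$, $\Omega$ and $s\ge\lambda_0$. The case $n=0$ is included.

Let $\lambda>\lambda_0$ and $y\ne o$. Since $\psi\le1$, we have $\psi_y^2\le(\psi_y/\psi_o)^{1/12}$. Use translation invariance, Lemma \ref{onesite}(3), the Cauchy--Schwarz inequality, Lemma \ref{moments} and \eqref{fm}:
\[
\E_\lambda\sum_x\psi_x^2\psi_{x+y}^2\le\frac{P(\lambda_0)}{P(\lambda)}+Ce^{-c|y|}\,N\int_{\lambda_0}^\lambda\frac{P(s)}{P(\lambda)}\,ds .
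\]
By Lemma \ref{onesite}(2) the right side is at most $e^{-cN}+Ce^{-c|y|}$, with new constants independent of $L$. Since $|y|\le N$, summing over $y$ gives \eqref{loc}. The finitely many values $L<2\ell+5$ do not matter.
\end{proof}

It remains to find good sites at weak disorder. We use the exponential substitution familiar from the renormalization of the continuum Anderson model \cite{HL}, with a second corrector.

\begin{lemma}\label{super}
Let $d\ge3$, $\epsilon>0$, $\ell=\lceil\sigma^{-3}\rceil$, $\eta=\epsilon\sigma^2/2$ and $\lambda_0\ge2d+(g+\epsilon)\sigma^2$. For all small $\sigma$,
\[
\PP(o\text{ is not good})\le\exp(-\sigma^{-1/20}).
\]
The same holds for centered laws depending on $\sigma$, provided that their variance is $1+O(\sigma)$ and their sub-Gaussian norm is bounded.
\end{lemma}

\begin{proof}
Extend the potentials on $B_\ell(o)$ to an i.i.d.\ field on $\Z^d$. With $\mu=\sigma^{3/2}$, put
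\[
u=\sigma(\mu-\Delta)^{-1}\fa,\qquad Y_x=\frac12\sum_{z\sim x}(u_z-u_x)^2,\qquad w=(\mu-\Delta)^{-1}(Y-\E Y).
\]
Write $\int$ for the normalized integral over $[-\pi,\pi]^d$. Then
\[
\E Y_x=\sigma^2\operatorname{Var}(\fa)\int\frac{\mathsf e}{(\mu+\mathsf e)^2}\le g\sigma^2+O(\sigma^3),\qquad J:=\int\frac1{(\mu+\mathsf e)^2}\le C\mu^{-1/2}.
\]
The linear forms $u_x$ and $u_z-u_x$, for $z\sim x$, have coefficient vectors of norm at most $C\sigma^{5/8}$ and $C\sigma$ respectively. The variable $w_x$ is a centered quadratic form. The squared Hilbert--Schmidt norm of its symmetric matrix is half of the variance it would have for standard Gaussian potentials. In that case Wick's formula and Parseval's identity give $\sum_y|\operatorname{Cov}(Y_0,Y_y)|\le C\sigma^4J$, so the variance is at most $C\sigma^4J^2\le C\sigma^{5/2}$.

A centered linear or quadratic form in independent sub-Gaussian variables exceeds $s\ge1$ times the $\ell^2$ norm of its coefficients, in absolute value, with probability at most $2e^{-cs}$. These are the inequalities of Hoeffding and Hanson--Wright \cite{RV}. Outside an event of probability $C\ell^d\exp(-c\sigma^{-1/16})$, we therefore have
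\[
|u|\le\sigma^{9/16},\qquad|\nabla u|\le\sigma^{15/16},\qquad|w|\le\sigma^{19/16}\qquad\text{on }B_{\ell+1}(o).
\]
Then $v=e^{u+w}$ takes values in $[1/2,2]$, and Taylor's formula gives, on $B_\ell(o)$,
\begin{align*}
\frac{(H-2d)v}v&=\sigma\fa+\Delta u+\Delta w+Y+O(\sigma^{17/8})\\
&=\mu u+\mu w+\E Y+O(\sigma^{17/8})\le g\sigma^2+O(\sigma^{33/16}).
\end{align*}
For small $\sigma$ this implies $(\lambda_0-H)v\ge\eta v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, case (2) and localization in case (3)]
For case (2), use Lemma \ref{super} with $\epsilon/2$ in place of $\epsilon$, and $\lambda_0=2d+(g+\epsilon/2)\sigma^2$. Then $\epsilon_0\le4e^{-c/\sigma}$, so $\E\xi_o$ decays faster than every power of $\sigma$. Thus \eqref{crit} holds for small $\sigma$, and Lemma \ref{criterion} applies.

For case (3), take $\ell=0$ and $\eta=(\lambda_0-2d)/2$. The choice $v=1$ shows that $o$ is good when $\sigma\fa_o\le\eta$. Hence $\E\xi_o\to0$ as $\lambda_0\to\infty$, and \eqref{crit} holds for large $\lambda_0$.
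\end{proof}

\section{Proof of Theorem \ref{tail}}\label{sectail}

Put $\lambda=2d+\kappa\sigma^2$ and fix a small $\epsilon>0$. We use that $\log\E e^{s\fa}=s^2/2+O(|s|^3)$ as $s\to0$. Below, $o(1)$ refers to $\sigma\to0$, and $L$ is large depending on $\sigma$.

\begin{proof}[Proof of Theorem \ref{tail}, lower bound on the probability]
Let $\beta=(g-\kappa)_++2\epsilon$, and let $\widehat\PP$ be the product law in which the density of each potential is tilted by $e^{-\beta\sigma a}$. The tilted law has mean $-\beta\sigma+O(\sigma^2)$, variance $1+O(\sigma)$ and bounded sub-Gaussian norm. Subtracting its mean from the potentials moves the level $\lambda$ to $2d+(\kappa+\beta)\sigma^2+O(\sigma^3)$, which exceeds $2d+(g+\epsilon)\sigma^2$. So Lemma \ref{super} applies under $\widehat\PP$, with goodness defined at the level $\lambda_0=\lambda$.

If all sites are good, then $\lambda_1<\lambda$. Otherwise $(\lambda-H)\psi\le0$, and \eqref{decay} would fail at a maximum point of $\psi$, since $\epsilon_0<1$. By Harris' inequality,
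\[
\widehat\PP(\lambda_1\le\lambda)\ge\big(1-\exp(-\sigma^{-1/20})\big)^N=\exp(-o(1)\sigma^2N).
\]
For $\alpha>1$, H\"older's inequality gives
\[
\widehat\PP(\lambda_1\le\lambda)\le P(\lambda)^{1-1/\alpha}\Big\|\frac{d\widehat\PP}{d\PP}\Big\|_{L^\alpha(\PP)}
=P(\lambda)^{1-1/\alpha}\exp\Big(\big(\tfrac{\alpha-1}2\beta^2+o(1)\big)\sigma^2N\Big).
\]
Thus $\log P(\lambda)\ge-(\alpha\beta^2/2+o(1))\sigma^2N$. Let $\alpha\downarrow1$ and $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}, upper bound on the probability]
We may assume $\kappa<g-5\epsilon$. The supremum of $2k(0)-\|\nabla k\|_2^2$ over finitely supported functions $k$ on $\Z^d$ is $g$. So we can fix such a $k$, and a bounded function $T$ with $\E T(\fa)=0$ and $T(\fa)$ close to $\fa$ in $L^2$, such that
\[
2k(0)\,\E[\fa T(\fa)]-\|\nabla k\|_2^2\,\E[T(\fa)^2]>g-2\epsilon .
\]
Put $w_x=\sum_yk(y)T(\fa_{x-y})$ and $f=1+\sigma w$. The field $w$ is bounded, so $\|f\|_2^2=N(1+O(\sigma))$, and
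\[
\langle f,(H-2d)f\rangle=\sigma\sum_x\fa_x+\sigma^2\sum_xZ_x,\qquad Z_x=2\fa_xw_x+w_x\Delta w_x+\sigma\fa_xw_x^2 .
\]
For small $\sigma$ we have $\E Z_x\ge g-3\epsilon$ and $|Z_x|\le C(1+|\fa_x|)$. Each $Z_x$ depends on the potentials within a fixed distance of $x$, so the $Z_x$ split into a bounded number of families of independent variables. H\"older's inequality across the families and Chernoff's bound give
\[
\PP\Big(\sum_xZ_x<(g-4\epsilon)N\Big)\le e^{-cN},
\]
with $c>0$ independent of $\sigma$. Outside this event, $\lambda_1\le\lambda$ forces $\sum_x\fa_x\le-(g-\kappa-5\epsilon)\sigma N$. A second Chernoff bound gives
\[
P(\lambda)\le e^{-cN}+\exp\Big(-\big(\tfrac12(g-\kappa-5\epsilon)^2+o(1)\big)\sigma^2N\Big).
\]
For small $\sigma$ the second term dominates. Let $\epsilon\downarrow0$.
\end{proof}

\end{document}
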